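# Stepsizes Beyond Two-Thirds for the Affine-Scaling Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the affine-scaling algorithm on linear programs that have a finite optimal value and a strictly positive feasible point, with no non-degeneracy assumption. Tseng and Luo showed that, if each scaled step has $L_p$-norm $\beta$, then the limit is nearly optimal, and is optimal for small $\beta$. Tsuchiya and Muramatsu later obtained optimality for steps of up to two-thirds of the way to the boundary. We show that $2/3$ can be replaced by $\beta(1+r)/(1+r+r^2)$ for any fixed $\beta\in(0,1)$, where $r\in[0,1]$ is the ratio of the distances to the first and second blocking constraints. For the $L_p$ stepsize with $\beta\in(0,1)$, the same argument gives primal and dual convergence to optimal solutions, and the exact convergence ratio, whenever $\beta\le 2^{1+1/p}/3$. For optimality of the primal limit alone, every $\beta\in(0,1)$ is admissible when $1\le p\le3$. As $p\to\infty$, the critical ratio for primal optimality is $2/3+\Theta((\log p)/p)$.

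KEY WORDS: Linear program, affine-scaling, degeneracy, stepsize, potential function.

## 1. Introduction

The affine-scaling algorithm of Dikin [Dik67], rediscovered in [Bar86] and [VMF86], moves along the steepest feasible descent direction after rescaling the current iterate to the vector of ones. On degenerate problems its behaviour depends on the stepsize. Tseng and Luo [TsL89] proved that the iterates converge linearly for all the usual stepsizes. For scaled steps of $L_p$-norm $\beta$, they showed that the cost of the limit is within $O(\beta/(1-\beta))$ of the optimum, and is optimal if $\beta$ is below a data-dependent bound. They asked whether a small $\beta$ is needed.

Tsuchiya [Tsu91] introduced a local potential function and proved optimality for $p=2$ and $\beta=1/8$. Tsuchiya and Muramatsu [TsM95] proved primal and dual convergence for steps covering at most $2/3$ of the distance to the boundary (see also [MTW93]). This covers $\beta\le2/3$ for every $p$. Saigal [Sai96] obtained primal optimality up to the fraction $2q/(3q-1)$, where $q$ is the number of zero coordinates of the limit. Dikin and Roos [DiR97] treated unit $L_2$ steps on homogeneous problems. In the other direction, a fixed fraction above $2/3$ can destroy convergence of the dual estimates [HaV93] and of the direction of approach [TsMo96]. Mascarenhas [Mas97] found a non-optimal limit for the fraction $0.999$, and Terlaky and Tsuchiya [TeT99] lowered this to about $0.91$. As far as we know, $2/3$ is the best published constant valid for all problems.

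In this paper we go beyond $2/3$ in three ways. First, we give a convergence condition that involves only the two largest coordinates of the scaled step. It reduces to the two-thirds rule when they are equal, and it permits steps almost to the boundary when the second is much smaller than the first. For each symmetric norm, it identifies the exact threshold up to which the vanishing coordinates always approach zero along a definite direction. Second, for $1\le p\le 3$ we prove that the limit is exactly optimal for every $\beta\in(0,1)$, which answers the question of Tseng and Luo for these norms. Third, we show that the answer is different for large $p$: the critical ratio exceeds $2/3$ by an amount of order exactly $(\log p)/p$.

The potential function and the identification of the dual limit come from [Tsu91] and [TsM95]. Proving optimality through a dual feasible cluster point follows [Sai96], and using an orbit that is periodic up to scale as a counterexample follows [Mas97]. The main new ingredients are the inequalities of Lemmas 3 and 6 and the construction in Section 6.

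## 2. Algorithm Description

Consider the problem

$$\text{Minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{P}$$

where $A$ is a real $m\times n$ matrix. We write $e$ for a vector of ones, $e_j$ for a coordinate vector, and $t^+=\max\{t,0\}$. The following assumptions hold throughout.

**Assumption A.** (P) has a finite optimal value and a feasible point $x^0>0$.

**Assumption B.** $A$ has full row rank, and $c$ is not in its row space.

Assumption B only removes redundant rows and problems with constant cost. Given a feasible $x^k>0$, put $X^k=\operatorname{diag}(x^k)$ and

$$y^k=(A(X^k)^2A^T)^{-1}A(X^k)^2c,\qquad s^k=c-A^Ty^k. \tag{2.1}$$

Thus $s^k$ is the unique vector in $c+\operatorname{range}(A^T)$ with $A(X^k)^2s^k=0$. The next iterate is

$$x^{k+1}=X^k(e-v^k),\qquad v^k=\lambda^kX^ks^k,\qquad\lambda^k>0. \tag{2.2}$$

We call $v^k$ the *scaled step*. It has a positive coordinate, since otherwise $-(X^k)^2s^k$ would be a feasible ray of negative cost.

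A norm is *symmetric* if it is invariant under permutations and sign changes and satisfies $\|e_1\|=1$. Such a norm is monotone in the absolute values of the coordinates. For $\beta\in(0,1)$, consider the stepsize

$$\lambda^k=\beta/\|X^ks^k\|. \tag{2.3}$$

With an $L_p$-norm, this is the stepsize of Theorem 3 in [TsL89].

Suppose that $v$ has a positive coordinate, and let $v_{[1]}\ge v_{[2]}$ be its two largest coordinates. Define

$$r(v)=\frac{v_{[2]}^+}{v_{[1]}},\qquad \chi(v)=v_{[1]}\,\frac{1+r(v)+r(v)^2}{1+r(v)}=v_{[1]}+v_{[2]}^+-\frac{v_{[1]}v_{[2]}^+}{v_{[1]}+v_{[2]}^+},$$

with $v_{[2]}^+=0$ in dimension one. The last expression is nondecreasing in $v_{[1]}$ and $v_{[2]}^+$, so deleting coordinates cannot increase $\chi$. We introduce the stepsize

$$\lambda^k=\beta/\chi(X^ks^k). \tag{2.4}$$

It covers the fraction $\beta(1+r)/(1+r+r^2)$ of the distance to the boundary, where $r=r(X^ks^k)$. Both (2.3) and (2.4) satisfy

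$$\inf_k\|v^k\|_2>0,\qquad \sup_k\max_jv^k_j<1. \tag{2.5}$$

Section 3 describes the iteration near its limit. Section 4 proves convergence under a bound on $\chi(v^k)$. Sections 5 and 6 bound the critical ratio for the $L_p$-norm from below and from above, and Section 7 gives a further result on the convergence ratio.

## 3. Asymptotic Form of the Iteration

The estimates in this section are essentially known (see [TsL89], [TsM95], [MTW93]). We derive them from the following result of Dikin (see [VaL90]).

**Lemma 1.** If $H$ has full row rank, then $(HDH^T)^{-1}HD$ is bounded as $D$ ranges over the positive definite diagonal matrices.

For $v\in\mathbb R^q$ with $e^Tv>0$ and $\max_jv_j<1$, define

$$\gamma(v)=\frac{\|v\|_2^2}{e^Tv},\qquad R(v)=\prod_{j=1}^q\frac{(1-\gamma(v))^+}{1-v_j}.$$

**Lemma 2.** Under (2.5), $\{x^k\}$ converges to a feasible point $x^\infty$. Let $N=\{j\mid x_j^\infty=0\}$, let $B$ be its complement, and put

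$$q=|N|,\qquad g_k=c^T(x^k-x^\infty),\qquad \rho_k=g_{k+1}/g_k,\qquad u^k=X^ks^k/g_k.$$

Then $q\ge1$, $g_k>0$, and the following hold:

(a) $\|x^k-x^\infty\|_2=O(g_k)$ and $\limsup\rho_k<1$.

(b) The sequences $s^k,u^k,v^k$ are bounded, and their $B$-parts are $O(g_k)$. Moreover, $v^k=\tau_ku^k$ with $\tau_k$ bounded and bounded away from zero.

(c) $e^Tu_N^k=1+O(g_k)$ and, for large $k$, $\rho_k=1-\gamma(v_N^k)+O(g_k)$.

**Proof:** Lemma 1 bounds $s^k$. Let $H$ be $A$ with the row $c^T$ appended. The vector $d^k=(X^k)^2s^k/\|X^ks^k\|_2^2$ lies in the range of $(X^k)^2H^T$ and satisfies $Hd^k=e_{m+1}$. Hence $d^k=(X^k)^2H^T(H(X^k)^2H^T)^{-1}e_{m+1}$, which is bounded by Lemma 1. The costs decrease strictly and are bounded below, and

$$x^k-x^{k+1}=(c^Tx^k-c^Tx^{k+1})\,d^k.$$

Summation gives convergence and the first part of (a).

From $g_k=(s^k)^T(x^k-x^\infty)$ and (2.2) we get

$$1=(u^k)^T\big(e-(X^k)^{-1}x^\infty\big),\qquad 1-\rho_k=\|u^k\|_2\|v^k\|_2. \tag{3.1}$$

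The second identity and (2.5) bound $u^k$. The vector $e-(X^k)^{-1}x^\infty$ equals $1$ on $N$ and is $O(g_k)$ on $B$. So $N\neq\emptyset$, $e^Tu^k_N=1+O(g_k)$, and $\|u^k\|_2$ is bounded away from zero. The second identity now bounds $v^k$ and gives $\limsup\rho_k<1$. The claim about $\tau_k=\|v^k\|_2/\|u^k\|_2$ also follows.

By (a), $v_B^k=O(g_k)$, so $u_B^k$ and $s_B^k$ are $O(g_k)$ as well. Finally,

$$\gamma(v_N^k)=\tau_k\|u_N^k\|_2^2/e^Tu_N^k=\tau_k\|u^k\|_2^2+O(g_k)=1-\rho_k+O(g_k).$$

Q.E.D.

We call a limit point of $\{v_N^k\}$ a *limit step*. Every limit step lies in the domain of $R$ and, when padded with zeros, is a limit point of $\{v^k\}$. We use Tsuchiya's potential in the form $\Psi_k=\prod_{j\in N}(g_k/x_j^k)$. Lemma 2 and (2.5) give

$$\inf_k\Psi_k>0,\qquad \frac{\Psi_{k+1}}{\Psi_k}=\prod_{j\in N}\frac{\rho_k}{1-v_j^k}=R(v_N^k)+O(g_k),\qquad\sum_kg_k<\infty. \tag{3.2}$$

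## 4. Convergence under a Condition on Two Coordinates

In view of (3.2), we look for a condition that ensures $R(v)\le1$. In every dimension it is enough to examine the two largest coordinates.

**Lemma 3.** Let $v\in\mathbb R^q$ satisfy $e^Tv>0$, $\max_jv_j<1$ and $\chi(v)\le1$. Then $R(v)\le1$. Equality is possible only if all coordinates are equal, or if $q=2$ and $\chi(v)=1$.

**Proof:** Write $\gamma=\gamma(v)$ and $\rho=1-\gamma$. We may assume that $q\ge2$, $\rho>0$ and $v_1\ge v_2\ge\cdots\ge v_q$. Put $t=v_2^+$. The hypothesis says that $v_1^2+v_1t+t^2\le v_1+t$. Multiplying by $v_1-t$ gives

$$t^2(1-t)\le v_1^2(1-v_1). \tag{4.1}$$

*Case 1: $\rho^2\le(1-v_1)(1-t)$.* Then $(1-v_1)(1-v_2)\ge\rho^2$, and for $j\ge3$,

$$1-v_j\ge1-t\ge\sqrt{(1-v_1)(1-t)}\ge\rho .$$

Hence $R(v)\le1$. If $q\ge3$, equality forces all coordinates to equal $t$. If $q=2$, equality forces $v_2=t$, and the claim follows from the identity

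$$(1-v_1)(1-v_2)-\rho^2=\frac{(v_1-v_2)^2(1-\chi(v))}{v_1+v_2}.$$

*Case 2: $\rho^2>(1-v_1)(1-t)$.* Here $\rho>1-v_1$, so $\gamma<v_1$. For $z<1$, let $\Lambda(z)$ be the logarithmic mean of $1-z$ and $\rho$:

$$\Lambda(z)=\int_0^1(1-z)^\tau\rho^{1-\tau}d\tau=\sqrt{\rho(1-z)}\;\frac{\sinh d(z)}{d(z)},\qquad d(z)=\frac12\log\frac{1-z}{\rho}.$$

Then $2d(z)=(\gamma-z)/\Lambda(z)$. The function $\Lambda$ is positive, decreasing and concave, so $f(z)=z\Lambda(z)$ is concave on $[0,1)$.

We claim that $f$ is strictly increasing on $[0,t]\cup\{v_1\}$. Suppose first that $t<v_1$. Then $d(v_1)<d(t)$ and $d(v_1)+d(t)<0$, so $|d(v_1)|>|d(t)|$. Since $(\sinh d)/d$ increases strictly with $|d|$, (4.1) yields $f(t)<f(v_1)$, and concavity proves the claim. If $t=v_1$, then $v_1\le2/3$. Both (4.1) and the inequality defining Case 2 then remain true when $t$ is replaced by any slightly smaller $t'$. The claim follows by letting $t'\uparrow v_1$.

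Let $\mu>0$ be the value of $f$ at the smallest coordinate of $v$ that is at least $\gamma$. Since $\sum_jv_j(\gamma-v_j)=0$,

$$-\log R(v)=\sum_j\frac{\gamma-v_j}{\Lambda(v_j)}=\sum_j\frac{\gamma-v_j}{\Lambda(v_j)}\Big(1-\frac{f(v_j)}{\mu}\Big).$$

By the claim, the terms with $v_j\ge\gamma$ are nonnegative and those with $0<v_j<\gamma$ are positive. The terms with $v_j\le0$ are positive because $f(v_j)\le0$. Some $v_j$ is below $\gamma$, since $v_1>\gamma$ and $\sum_jv_j(\gamma-v_j)=0$. Therefore $R(v)<1$. Q.E.D.

**Theorem 1.** Suppose that (2.5) holds, that $\chi(v^k)\le1$ for all $k$, and that every limit point $v$ of $\{v^k\}$ with $\chi(v)=1$ has $r(v)=1$. Then:

(a) $x^\infty$ lies in the relative interior of the optimal face of (P).

(b) $(y^k,s^k)$ converges to the analytic centre $(y^\infty,s^\infty)$ of the dual optimal face, that is, to the dual optimal solution maximizing $\prod_{j\in N}s_j$.

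(c) $x_j^k/g_k\to1/(qs_j^\infty)$ for $j\in N$, and $\rho_k=1-\max_jv_j^k+o(1)$.

**Proof:** By Lemma 3, $R(v_N^k)\le1$ for large $k$, and every limit step with $R=1$ has equal coordinates. Apart from (2.5), we use only these two facts.

By (3.2), $\Psi_{k+1}/\Psi_k\le\exp(R(v_N^k)-1+O(g_k))$, so $\sum_k(1-R(v_N^k))$ converges. Every limit step therefore has equal coordinates. Lemma 2 then gives $u_N^k\to e/q$ and the formula for $\rho_k$.

For $j\in N$, the number $s_j^k=u_j^kg_k/x_j^k$ is eventually bounded below by a positive constant. So every limit point $\bar s$ of $\{s^k\}$ satisfies $\bar s_N>0$ and $\bar s_B=0$. It is a dual feasible slack that is strictly complementary to $x^\infty$, which proves (a).

Let $s$ be any dual optimal slack. Then $s_B=0$, so $s_N^Tx_N^k=s^T(x^k-x^\infty)=g_k$. Along a subsequence with $s^k\to\bar s$ we have $x_j^k/g_k\to1/(q\bar s_j)$ for $j\in N$, and thus $\sum_{j\in N}s_j/\bar s_j=q$. The arithmetic-geometric mean inequality gives $\prod_Ns_j\le\prod_N\bar s_j$, with equality only if $s=\bar s$. This determines $\bar s$ uniquely, and (b) and (c) follow. Q.E.D.

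A step with $\max_jv_j\le2/3$ has $\chi(v)\le1$, with equality only if $r(v)=1$. So Theorem 1 contains the two-thirds theorem. To apply it to a symmetric norm, put

$$\psi(r)=\frac{(1+r)\,\|e_1+re_2\|}{1+r+r^2},\qquad\bar\beta=\min_{0\le r\le1}\psi(r).$$

Monotonicity of the norm gives

$$\|v\|\ge\psi(r(v))\,\chi(v)\ge\bar\beta\,\chi(v). \tag{4.2}$$

**Lemma 4.** For the $L_p$-norm with $1\le p\le\infty$, we have $\bar\beta=\min\{1,2^{1+1/p}/3\}$, and $\psi(r)>\bar\beta$ for $0<r<1$.

**Proof:** The two numbers are $\psi(0)$ and $\psi(1)$. For $p=\infty$, $\psi$ is strictly decreasing. For $p<\infty$, $\psi'(r)$ has the sign of $r^{p-1}(1+2r)-r(2+r)$, and hence the sign of

$$(p-2)\log r+\log\frac{1+2r}{2+r}.$$

This expression vanishes at $r=1$. Its derivative with respect to $\log r$ is $p-2+3/(5+2r+2/r)$, so it is strictly convex in $\log r$ on $(0,1]$. Thus $\psi$ first increases strictly and then decreases strictly, where either part may be absent. Q.E.D.

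**Corollary 1.** Let $\beta\in(0,1)$. Conclusions (a)–(c) of Theorem 1 hold in each of the following cases:

(i) The stepsize is (2.4). Then $\rho_k\to1-2\beta/3$ if $q\ge2$, and $\rho_k\to1-\beta$ if $q=1$.

(ii) The stepsize is (2.3) with a symmetric norm, and $\beta<\bar\beta$.

(iii) The stepsize is (2.3) with the $L_p$-norm, and $\beta\le2^{1+1/p}/3$. Then $\rho_k\to1-\beta q^{-1/p}$.

Conversely, for every symmetric norm on $\mathbb R^n$ with $n\ge3$ and every $\beta\in(\bar\beta,1)$, there is a run with stepsize (2.3) for which $x_N^k/g_k$ does not converge.

**Proof:** The hypotheses of Theorem 1 are immediate in (i). In (ii) and (iii) they follow from (4.2) and Lemma 4. The ratios follow because limit steps have equal coordinates.

For the converse, choose $r\in(0,1)$ with $\psi(r)=\beta$. Minimize $x_1+x_2$ subject to $x_3=\cdots=x_n=1$ and $x\ge0$, starting from $(x_1,x_2)=(1,r)$. One step leads to $\frac{r}{1+r+r^2}(r,1)$. By symmetry and homogeneity, $x_2^k/x_1^k$ alternates between $r$ and $1/r$. Q.E.D.

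The converse concerns conclusion (c) only. As we show next, primal optimality can persist well beyond $\bar\beta$.

## 5. Exact Optimality for Larger Stepsize Ratios

Let $\beta^*(p)$ be the largest $\beta_0\le1$ with the following property: for every $\beta\in(0,\beta_0)$, the $L_p$ stepsize (2.3) gives an optimal limit on every problem satisfying Assumptions A and B, from every feasible $x^0>0$. We first record what a non-optimal limit requires.

**Lemma 5.** If (2.5) holds and $x^\infty$ is not optimal, then $q\ge4$, and some limit step $v$ satisfies $\min_jv_j\le0$ and $R(v)\ge1$.

**Proof:** Every limit point of $\{s^k\}$ vanishes on $B$. It must have a negative coordinate in $N$, since otherwise it would certify optimality. Hence $v_N^k$ has a negative coordinate for all large $k$, and every limit step has a nonpositive one. If all limit steps had $R<1$, then $\limsup\Psi_{k+1}/\Psi_k<1$, contrary to (3.2).

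Fix a limit point $\bar s$ of $\{s^k\}$, so that $c^Tw=\bar s_N^Tw_N$ whenever $Aw=0$. Let

$$W=\{w_N\mid Aw=0\},\qquad W_0=\{z\in W\mid\bar s_N^Tz=0\}.$$

If $x^*$ is optimal, then a positive combination of $x^0-x^\infty$ and $x^*-x^\infty$ has zero cost. So $W_0$ contains a vector $d>0$. The vectors $z^k=x_N^k/g_k$ lie in $W$ and satisfy $\bar s_N^Tz^k=1$.

Suppose that $\dim W_0=1$. Then $z^{k+1}-z^k$ is a multiple of $d$. For large $k$, a coordinate with $v_j^k<0$ satisfies $z_j^{k+1}\ge z_j^k/\rho_k>z_j^k$. So no coordinate of $z^k$ decreases, and $\Psi_{k+1}\le\rho_k\Psi_k$, contrary to (3.2). Therefore $\dim W=\dim W_0+1\ge3$.

Suppose that $W=\mathbb R^N$. Since $s^k-\bar s$ is orthogonal to the null space of $A$ and $s_B^k\to0$, we get $s^k\to\bar s$. For $j\in N$ with $\bar s_j<0$, the coordinate $x_j^k$ then eventually increases, which is impossible. Hence $q>\dim W\ge3$. Q.E.D.

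We will use the following expansion. Suppose that $\gamma=\gamma(v)<1$, and put $\rho=1-\gamma$. Since $\sum_jv_j(v_j-\gamma)=0$,

$$\log R(v)=\sum_jh(v_j),\qquad h(z)=\log\frac{\rho}{1-z}-\frac{z(z-\gamma)}{\gamma\rho}=\frac{(z-\gamma)^2}{\rho}K(\gamma,z), \tag{5.1}$$

where

$$K(\gamma,z)=\int_0^1\frac{\tau\,d\tau}{1-(1-\tau)\gamma-\tau z}-\frac1\gamma .$$

The last form of $h$ comes from $-\log(1-\zeta)-\zeta=\zeta^2\int_0^1\tau(1-\tau\zeta)^{-1}d\tau$ with $\zeta=(z-\gamma)/\rho$. Both partial derivatives of $K$ are positive, and $K(2/3,2/3)=0$. The first form shows that $h(z)\le\log\rho$ for $z\le0$.

**Lemma 6.** If $q\ge4$ and $v\in\mathbb R^q$ satisfies $e^Tv>0$, $\|v\|_3<1$ and $\min_jv_j\le0$, then $R(v)<1$.

**Proof:** Replacing negative coordinates by zero preserves the hypotheses and does not decrease $R$. So let $v=(a,w_1,\dots,w_l,0)$, where $l=q-2\ge2$ and $0\le w_j\le a$. Put $\gamma=\gamma(v)\le a$ and $\rho=1-\gamma$.

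*Case 1: $a\le3/4$.* At most three coordinates exceed $2/3$. If $\gamma\ge2/3$, then $R(v)\le(4/3)^3/3<1$. If $\gamma<2/3$, then $h(v_j)\le0$ whenever $v_j\le2/3$, and $K(\gamma,v_j)\le2-1/\gamma$ for all $j$. For $\gamma\le1/2$, (5.1) gives $\log R(v)\le\log\rho<0$. For $1/2<\gamma<2/3$, each positive term of (5.1) is at most $3/32$, so $\log R(v)\le9/32-\log2<0$.

*Case 2: $a>3/4$.* If $w=0$, then $R(v)=(1-a)^{q-1}<1$. Otherwise put $\sigma=e^Tw$ and $\omega=\gamma(w)\in(0,a]$. Since $\|w\|_3^3<37/64<16/27$, Lemma 4 and (4.2) give $\chi(w)<1$. Lemma 3 and the Cauchy–Schwarz inequality then yield

$$\prod_j(1-w_j)\ge(1-\omega)^l,\qquad\sigma\le l\omega,\qquad\sigma\omega^2\le\|w\|_3^3\le3(1-a). \tag{5.2}$$

Set

$$t=\frac{1-a}{1-\omega}\le1,\qquad\theta=\frac{\rho}{1-\omega}=\frac{at+\sigma}{a+\sigma}\in[t,1].$$

Suppose that $R(v)\ge1$. The first inequality in (5.2) gives

$$t\le(1-\omega)\theta^{l+2}. \tag{5.3}$$

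Thus $t<1$ and $\theta<1$. With $E=a(1-t/\theta)$, we have $\sigma=E\theta/(1-\theta)$. By (5.2) and (5.3), $\sigma^3/l^2\le3(1-a)\le3(1-\omega)^2\theta^{l+2}$, that is,

$$E^3\le3l^2\theta^{l-1}(1-\theta)^3(1-\omega)^2. \tag{5.4}$$

Also by (5.3),

$$1-E=(1-a)+at/\theta\le(1-\omega)^2\theta^{l+2}+a(1-\omega)\theta^{l+1}. \tag{5.5}$$

Since $t/\theta\le\theta^l$, we have $l\omega\ge\sigma\ge a(\theta+\cdots+\theta^l)\ge al\theta^{(l+1)/2}$. Hence $\theta^{l+1}\le\omega^2/a^2$, and (5.5) gives

$$1-E\le\omega\Big[\frac{\omega(1-\omega)^2}{a^2}+\frac{\omega(1-\omega)}a\Big]\le\omega\Big[\frac{64}{243}+\frac13\Big]<\frac{2\omega}3 .$$

So $E^3>(1-2\omega/3)^3\ge(1-\omega)^2$, and (5.4) implies

$$3l^2\theta^{l-1}(1-\theta)^3>1. \tag{5.6}$$

The maximum of the left side over $\theta\in[0,1]$ is

$$81\,\frac{l^2}{(l+2)^3}\Big(\frac{l-1}{l+2}\Big)^{l-1}.$$

This equals $2916/3125$ for $l=3$, and it is at most $81\cdot\frac2{27}\cdot\frac18=\frac34$ for $l\ge4$. Therefore $l=2$. The function $12\theta(1-\theta)^3$ decreases on $[1/4,1]$ and equals $1715/1728$ at $5/12$, so (5.6) gives $\theta<5/12$.

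Put $\delta=\theta^3+\theta^4$. By (5.5), $E\ge1-\delta$. Since $\omega\ge\sigma/2$,

$$0<(1-\theta)(1-\omega)\le1-\tfrac32\theta+\tfrac12\theta\delta .$$

The square of the right side is at most $(1-\frac32\theta)^2+\theta\delta$. Inserting this and $E^3\ge1-3\delta$ into (5.4), and using $\theta<5/12$, we obtain

$$1\le3\theta(1-\theta)(2-3\theta)^2+\big(3+12\theta^2(1-\theta)\big)\delta\le3\theta(1-\theta)(2-3\theta)^2+6\theta^3 .$$

Thus $1-12\theta+48\theta^2-69\theta^3+27\theta^4\le0$. But with $\xi=\theta-0.2<0.22$, this polynomial is exactly

$$0.0112-0.216\,\xi+13.08\,\xi^2-47.4\,\xi^3+27\,\xi^4 .$$

It is at least $0.0112-0.216\,\xi+2\xi^2$, which is positive because its discriminant is negative. This is a contradiction. Q.E.D.

We can now prove the main result of this section.

**Theorem 2.** Let the stepsizes be given by (2.3) with the $L_p$-norm.

(a) If $1\le p\le3$, then $\{x^k\}$ converges to an optimal solution of (P) for every $\beta\in(0,1)$.

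(b) There are absolute constants $C_1>0$ and $p_1$ such that the same conclusion holds whenever $p_1\le p<\infty$ and $0<\beta\le2/3+C_1(\log p)/p$.

**Proof:** In (a), every limit step has $\|v\|_3\le\|v\|_p=\beta<1$, so Lemmas 5 and 6 give the result.

For (b), the properties of $K$ provide an absolute constant $C$ with the following property for all small $\eta>0$. If $\gamma,z\le2/3+\eta$, then $K(\gamma,z)\le C\eta$, and $K(\gamma,z)\le0$ unless both $\gamma$ and $z$ are at least $2/3-C\eta$. Choose $C'$ with $(2/3+\eta)/(2/3-C\eta)\le\exp(C'\eta)$ for small $\eta$. Take $C_1=1/C'$ and $\eta=C_1(\log p)/p$.

Let $v$ be a limit step with a nonpositive coordinate, and put $\gamma=\gamma(v)$. By Lemma 5, it suffices to show that $R(v)<1$. If $\gamma\ge\beta$, then every factor of $R(v)$ is at most $1$, and one is smaller.

Let $\gamma<\beta$. The nonpositive coordinate contributes at most $\log(1-\gamma)<0$ to (5.1), so we may assume that some term is positive. Then $\gamma\ge2/3-C\eta\ge1/2$. Each positive term is $O(\eta^3)$ and has $v_j\ge2/3-C\eta$. Since $\|v\|_p\le2/3+\eta$, there are at most $\exp(C'\eta p)=p$ such terms. Hence $\log R(v)\le-\log2+O(p\eta^3)$, which is negative for large $p$. Q.E.D.

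## 6. Convergence to a Non-Optimal Vertex

We now show that the order $(\log p)/p$ in Theorem 2(b) is best possible. We prescribe a run that has period 16 up to scale, and then build a problem around it.

In this section, subscripts $k$ and $l$ of vectors in $\mathbb R^{16}$ are taken modulo 16. A *profile* is a positive vector $z=(z_0,\dots,z_{15})$. For $\rho\in\mathbb R^{16}$, put

$$V_k(z,\rho)=1-\rho_k\frac{z_{k+1}}{z_k},\qquad S_k(z,\rho)=\frac{V_k(z,\rho)}{z_k},\qquad(\Delta z)_l=z_{l+1}-z_l .$$

**Lemma 7.** Let $\rho\in(0,1)^{16}$, and let $z^1=e,z^2,\dots,z^q$ be profiles with

$$\sum_jS(z^j,\rho)(\Delta z^j)^T=0. \tag{6.1}$$

Suppose that no nonzero $\mu$ satisfies $\mu^TS(z^j,\rho)\ge0$ for all $j$. Then some problem in $q+1$ variables satisfying Assumptions A and B has a run of (2.1)–(2.2) that converges to a non-optimal vertex. Its scaled steps are $v_j^k=V_k(z^j,\rho)$ for $j\le q$ and $v_{q+1}^k=0$.

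**Proof:** Put $\tau_k=\sum_jV_k(z^j,\rho)$. By (6.1), $\sum_jS_k(z^j,\rho)z_l^j=\tau_k$ for every $l$. Taking $l=k+1$ gives $(1-\rho_k)\tau_k=\sum_jV_k(z^j,\rho)^2$. This is positive, since otherwise $\mu=e_k$ would violate the hypothesis.

Define $s_j^k=S_k(z^j,\rho)/\tau_k$ for $j\le q$ and $s_{q+1}^k=0$. Consider the problem

$$\text{Minimize } x_1+x_{q+1}\quad\text{subject to } x_1+x_{q+1}-(s^k)^Tx=1\ \ (0\le k\le15),\quad x\ge0 .$$

Its cost is bounded below by zero. Let $g_k=\rho_0\cdots\rho_{k-1}$, and put $x_j^k=g_kz_k^j$ for $j\le q$ and $x_{q+1}^k=1$. Since $(s^k)^Tx^l=g_l=x_1^l$, these points are feasible. The cost is not constant on them, so Assumptions A and B hold once redundant rows are deleted.

We have $x^k-x^{k+1}=(\tau_k/g_k)(X^k)^2s^k$, and hence $A(X^k)^2s^k=0$. Also $s^k$ is $c$ minus a constraint row. So $s^k$ is the vector in (2.1), and $\{x^k\}$ is a run with the stated scaled steps. It converges to the vertex $e_{q+1}$.

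If this vertex were optimal, complementary slackness would give multipliers with $\sum_ky_k=1$ and $\sum_ky_ks^k\ge0$. Then $\mu_k=y_k/\tau_k$ would violate the hypothesis. Q.E.D.

Let $\bar\rho=(1,\dots,1,\frac13,\frac13)\in\mathbb R^{16}$. The next lemma supplies the profiles that rule out optimality.

**Lemma 8.** There is a finite set $Z$ of profiles, each with $\|V(z,\bar\rho)\|_\infty\le1/2$, such that the following holds for all $\rho$ near $\bar\rho$: no nonzero $\mu$ satisfies $\mu^TS(z,\rho)\ge0$ for all $z\in Z$.

**Proof:** By compactness of the unit sphere, it suffices to treat $\rho=\bar\rho$. Let $\kappa=9^{-1/16}\in(6/7,1)$, and choose a profile $\pi$ with $\bar\rho_k\pi_{k+1}/\pi_k=\kappa$ for all $k$. If $z_k=\pi_kw_k$, then $V_k(z,\bar\rho)=V_k(w,\kappa e)$ and $S_k(z,\bar\rho)=S_k(w,\kappa e)/\pi_k$. So we may work with $\kappa e$ in place of $\bar\rho$.

Take the two profiles that alternate between $1$ and $3/2$. Their $V$-values are $1-3\kappa/2$ and $1-2\kappa/3$, both in $[-1/2,1/2]$. Their $S$-vectors sum to $(5/3-35\kappa/18)e$, a negative multiple of $e$.

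At $w=e$ we have $S=V=(1-\kappa)e$. The derivative of $S$ there is $(2\kappa-1)I-\kappa\Pi$, where $\Pi$ is the cyclic shift. It is invertible because $0<2\kappa-1<\kappa$. Hence, for small $\epsilon>0$, we can add 32 profiles near $e$ whose $S$-vectors are $(1-\kappa)e\pm\epsilon e_k$. The inequalities on $\mu$ now imply $\epsilon|\mu_k|\le(1-\kappa)\mu^Te\le0$ for all $k$. Q.E.D.

These profiles need not satisfy (6.1). We will cancel their contribution by slightly perturbing many copies of an exact solution. Let $\mathcal I=\{\pm1,\dots,\pm16\}$. For $P=((z^i)_{i\in\mathcal I},\rho)$, define

$$\Phi(P)=\sum_{i\in\mathcal I}S(z^i,\rho)(\Delta z^i)^T .$$

This map takes values in the space $\mathcal M$ of $16\times16$ matrices with zero row sums.

**Lemma 9.** There is an integer $\nu\ge1$ such that, for all small $\eta>0$, $\Phi$ has a zero $P_\eta$ with the following properties:

(a) $z^i=e+O(\eta)$ and $\rho=\bar\rho+O(\eta)$. Moreover, $\rho_k=1-\eta+O(\eta^2)$ for $0\le k\le13$.

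(b) The derivative $J=\Phi'(P_\eta)$ maps onto $\mathcal M$ and has a right inverse $J^+$ of norm at most $\eta^{-\nu}$.

**Proof:** Put $\theta_k=\eta(1-k\eta)$ for $0\le k\le14$, and $\theta_{15}=-\eta$. These numbers are distinct and nonzero. Take $z^i=e+i\theta$. Then $\Phi=0$ provided that $\sum_iiS_k(z^i,\rho)=0$ for each $k$. Since $\sum_ii/z_k^i=-\theta_k\sum_ii^2/z_k^i$, this condition reads

$$\frac{1-\rho_k}{\rho_k}=\Big(1-\frac{\theta_{k+1}}{\theta_k}\Big)\frac{\sum_ii^2/(z_k^i)^2}{\sum_ii^2/z_k^i}.$$

We define $\rho$ by this equation. The right side is $\eta+O(\eta^2)$ for $k\le13$ and $2+O(\eta)$ for $k=14,15$, which proves (a).

The derivative of $\Phi$ with respect to $\rho_k$ is $e_k(\Delta\theta)^T$ times

$$-\sum_i\frac{i\,z_{k+1}^i}{(z_k^i)^2}=-\frac1{\rho_k}\sum_i\frac i{z_k^i}\ne0 .$$

So the range of $J$ contains every matrix $a(\Delta\theta)^T$. Modulo such matrices, varying $z^i$ in a direction $w$ gives $S(z^i,\rho)(\Delta w)^T$. Thus $J$ is onto if the vectors $S(z^i,\rho)$ span $\mathbb R^{16}$.

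To see that they do, consider the rational functions

$$t\mapsto S_k(e+t\theta,\rho)=\frac{1-\rho_k+t(\theta_k-\rho_k\theta_{k+1})}{(1+t\theta_k)^2}.$$

The $k$-th is nonzero and has exactly one pole, at $-1/\theta_k$. So the sixteen functions are linearly independent. A nontrivial combination has a numerator of degree at most 31, and cannot vanish at all 32 points of $\mathcal I$. This proves the spanning property.

Finally, in fixed orthonormal bases the entries of $J$ are rational in $\eta$ and bounded as $\eta\to0$. So $\det(JJ^T)$ is a nonzero rational function of $\eta$, and it is bounded below by a power of $\eta$ for small $\eta$. Part (b) follows with $J^+=J^T(JJ^T)^{-1}$. Q.E.D.

**Theorem 3.** There are absolute constants $C_2$ and $p_2$ with the following property. If $p_2\le p<\infty$ and $2/3+C_2(\log p)/p\le\beta\le0.99$, then there are a problem with real data satisfying Assumptions A and B, and a starting point, for which the $L_p$ stepsize (2.3) leads to a non-optimal vertex.

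**Proof:** Put $\eta=1/p$ and $M=\lceil\eta^{-2\nu-2}\rceil$. All implied constants below are absolute. The unknowns are $Y\in\mathcal M$ with $\|Y\|\le\eta^{2\nu+1}$ and $\xi\in[0,0.995]^{16}$.

Write $P_\eta+J^+Y=((z^i),\rho)$. Since $\|J^+Y\|\le\eta^2$, the estimates in Lemma 9(a) still hold. In particular, $\rho\in(0,1)^{16}$. Form a list consisting of:

1. the profile $e$ and the profiles in $Z$;
2. for each $k$, the profile $z$ with $z_0=1$ for which $V_k(z,\bar\rho)=\xi_k$ and the other fifteen values $V_l(z,\bar\rho)$ are equal;
3. $M$ copies of each $z^i$, $i\in\mathcal I$.

In item 2, the common value $t$ is determined by $(1-t)^{15}(1-\xi_k)=1/9$, so $|t|\le1/2$. These profiles depend continuously on $\xi$ and stay in a fixed compact set of positive vectors.

The list has $q=32M+O(1)\le p^{2\nu+3}$ members. Let $v^k$ be the vector of the values $V_k(\cdot,\rho)$ on the list. Condition (6.1) takes the form

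$$M\Phi(P_\eta+J^+Y)+G(Y,\xi)=0,$$

where $G$, the contribution of items 1 and 2, is continuous and $O(1)$.

Consider the continuous map

$$Y\mapsto Y-\Phi(P_\eta+J^+Y)-G(Y,\xi)/M,\qquad\xi_k\mapsto\operatorname{proj}_{[0,\,0.995]}\big(\xi_k+\beta-\|v^k\|_p\big).$$

The second derivatives of $\Phi$ are bounded near $((e,\dots,e),\bar\rho)$. So the first component has norm $O(\|J^+Y\|^2+1/M)=O(\eta^{2\nu+2})$. For large $p$ the map therefore sends its domain into itself, and Brouwer's theorem gives a fixed point. Condition (6.1) holds at this point.

If $\xi_k=0$, then every coordinate of $v^k$ has absolute value at most $2/3+O(\eta)$. For a suitable $C_2$, this gives

$$\|v^k\|_p\le p^{(2\nu+3)/p}\big(2/3+O(1/p)\big)<2/3+C_2(\log p)/p\le\beta .$$

If $\xi_k=0.995$, then $\|v^k\|_p\ge0.995-O(\eta)>\beta$. Neither case is possible at a fixed point. So each $\xi_k$ is interior, and $\|v^k\|_p=\beta$ for all $k$. Lemmas 7 and 8 now give the required run. Q.E.D.

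Combining Corollary 1 with Theorems 2 and 3, we obtain the following.

**Corollary 2.** For $1\le p\le3$, $\beta^*(p)=1$. For every finite $p>3$, $\beta^*(p)\ge2^{1+1/p}/3$. As $p\to\infty$,

$$\beta^*(p)=\frac23+\Theta\Big(\frac{\log p}p\Big).$$

## 7. Extensions

For fixed $p<\infty$ and $\beta\in(0,1)$, failure is possible only if the limit has a bounded number of zero coordinates. This also improves the ratio $1-\beta/\sqrt n$ of [TsL89] when $2<p<\infty$ and $n$ is large.

**Theorem 4.** Let the stepsizes be given by (2.3) with the $L_p$-norm, where $p<\infty$ and $\beta\in(0,1)$. Put $q_0=\big(\beta/(2(1-\beta)^2)\big)^p$.

(a) If $q>q_0$, then the conclusions of Theorem 1 hold, and $\rho_k\to1-\beta q^{-1/p}$.

(b) If $p\ge2$ and $n\ge q_0^{p/2}$, then every run satisfies $\limsup\rho_k\le1-\beta n^{-1/p}$.

**Proof:** Let $q>q_0$, let $v\in\mathbb R^q$ satisfy $e^Tv>0$ and $\|v\|_p\le\beta$, and put $\gamma=\gamma(v)$. If $\gamma\ge\beta$, then every factor of $R(v)$ is at most $1$. If $\gamma<\min\{\beta,2(1-\beta)\}$, then $K(\gamma,v_j)\le\frac1{2(1-\beta)}-\frac1\gamma<0$ in (5.1). In both cases $R(v)\le1$, with equality only if all coordinates equal $\gamma$. In the remaining case,

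$$\log R(v)\le-q\gamma+\frac{\sum_jv_j^+}{1-\beta}\le-2q(1-\beta)+\frac{\beta q^{1-1/p}}{1-\beta}<0 .$$

These are the two facts used in the proof of Theorem 1, so (a) follows.

For (b), it remains to treat $q\le q_0$. We have $\|v^k\|_2\ge\beta$, and $\liminf\|u^k\|_2\ge q^{-1/2}$ by Lemma 2(c). Then (3.1) gives $\limsup\rho_k\le1-\beta q_0^{-1/2}\le1-\beta n^{-1/p}$. Q.E.D.

We have not determined $\beta^*(p)$ exactly for any finite $p>3$. In particular, the supremum of the $p$ with $\beta^*(p)=1$ is finite and at least 3, but its value remains open. So does the best constant in front of $(\log p)/p$.

## References

[Bar86] Barnes, E. R., "A variation on Karmarkar's algorithm for solving linear programming problems," Math. Prog. 36 (1986), 174-182.

[Dik67] Dikin, I. I., "Iterative solution of problems of linear and quadratic programming," Soviet Math. Dokl. 8 (1967), 674-675.

[DiR97] Dikin, I. I. and Roos, C., "Convergence of the dual variables for the primal affine scaling method with unit steps in the homogeneous case," J. Optim. Theory Appl. 95 (1997), 305-321.

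[HaV93] Hall, L. A. and Vanderbei, R. J., "Two-thirds is sharp for affine scaling," Oper. Res. Lett. 13 (1993), 197-201.

[Mas97] Mascarenhas, W. F., "The affine scaling algorithm fails for stepsize 0.999," SIAM J. Optim. 7 (1997), 34-46.

[MTW93] Monteiro, R. D. C., Tsuchiya, T., and Wang, Y., "A simplified global convergence proof of the affine scaling algorithm," Ann. Oper. Res. 47 (1993), 443-482.

[Sai96] Saigal, R., "A simple proof of a primal affine scaling method," Ann. Oper. Res. 62 (1996), 303-324.

[TeT99] Terlaky, T. and Tsuchiya, T., "A note on Mascarenhas' counterexample about global convergence of the affine scaling algorithm," Appl. Math. Optim. 40 (1999), 287-314.

[TsL89] Tseng, P. and Luo, Z.-Q., "On the convergence of the affine-scaling algorithm," Report LIDS-P-1920, Massachusetts Institute of Technology (1989); journal version in Math. Prog. 56 (1992), 301-319.

[Tsu91] Tsuchiya, T., "Global convergence of the affine scaling methods for degenerate linear programming problems," Math. Prog. 52 (1991), 377-404.

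[TsMo96] Tsuchiya, T. and Monteiro, R. D. C., "Superlinear convergence of the affine scaling algorithm," Math. Prog. 75 (1996), 77-110.

[TsM95] Tsuchiya, T. and Muramatsu, M., "Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems," SIAM J. Optim. 5 (1995), 525-551.

[VaL90] Vanderbei, R. J. and Lagarias, J. C., "I. I. Dikin's convergence result for the affine-scaling algorithm," Contemp. Math. 114 (1990), 109-119.

[VMF86] Vanderbei, R. J., Meketon, M. S., and Freedman, B. A., "A modification of Karmarkar's linear programming algorithm," Algorithmica 1 (1986), 395-407.
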